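# Short proofs of approximation bounds for evaluating ensembles of linear threshold classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider evaluating an ensemble of $m$ linear threshold classifiers over independent binary attributes with known distributions, when each attribute must be paid for. Allen and Hellerstein gave a polynomial-time $(2m+1)$-approximation algorithm for the expected cost of determining at least one classifier. We prove this theorem by a short induction that uses no submodular functions and no linear programming. A second elementary argument gives a polynomial-time $3m$-approximation algorithm for determining $z\le\lceil m/2\rceil$ classifiers that agree. This removes the dependence on the coefficients from their bound for that problem.

## 1 Introduction

Suppose that $m$ linear threshold classifiers share $n$ independent binary attributes with known distributions. We buy attribute values one at a time, and want to spend as little as possible in expectation. Allen and Hellerstein [1] proved the following two results.

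- Determining at least one classifier has a polynomial-time $(2m+1)$-approximation algorithm.
- Determining $z\le\lceil m/2\rceil$ classifiers that agree has an approximation algorithm with factor $O\big(\ln\binom{m}{z-1}+(m-z+1)\ln D_{max}\big)$, running in time polynomial in $n$ and $\binom{m}{z-1}$. Here $D_{max}$ is the largest sum of coefficient magnitudes of a classifier.

Both proofs reduce to Stochastic Submodular Set Cover. The first combines $2m$ utility functions in a product and applies the Adaptive Dual Greedy (ADG) algorithm of Deshpande, Hellerstein and Kletenik [2]. The guarantee of ADG comes from duality for an exponentially large linear program, and the parameter in that guarantee is then bounded by counting edges in a hypergraph. The second proof builds a utility function from a CNF formula and applies the logarithmic bound for Adaptive Greedy [3] (see [4] for a corrected proof of that bound). We know of no later proof of the first result. For functions of $m$ halfspaces, including majority, Ghuge, Gupta and Nagarajan [5] obtained a factor of $O(m^2\log m)$ with a strategy that, unlike ours, is non-adaptive.

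We prove both results from scratch. For the first, we exhibit artificial costs under which every valid strategy pays at least $1$ in expectation, and every strategy that stops as soon as it can pays at most $2m+1$. We subtract a multiple of these costs until some test is free, perform that test, and apply induction. For the second, a related argument gives a factor of $3m$ in polynomial time. The only probabilistic fact used is that the decision to test an attribute cannot depend on its value.

## 2 Background

We first identify the ideas that are borrowed. Subtracting a convenient cost function and recursing is the local ratio technique of Bar-Yehuda and Even (see the survey [6]). Capping a contribution at the remaining demand comes from the knapsack-cover inequalities [7] and the primal-dual algorithm for minimum knapsack [8]. The algorithm of Section 3 can be read as a local ratio form of ADG, with simpler weights in place of the marginal utilities. The two goals per classifier, the separate treatment of the last test, and the observation behind Lemma 1 (the Neighbor Property) appear in [2], and the first two are also used in [1]. In Section 4, charging the optimal strategy according to test outcomes resembles the revenue arguments of [4, 9], and withdrawing offers resembles the facility location algorithm of [10]. No result from these papers is used in our proofs.

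Classifier $f^j$ is a formula $\sum_i a^j_ix_i\ge\theta^j$, with integer coefficients and threshold of arbitrary sign. The bits $x_i$ are independent, with $\Pr[x_i=1]=p_i\in(0,1)$, and testing $x_i$ costs $c_i\ge0$. The $p_i$ and $c_i$ are given rational numbers. On input $x$, a set $S$ of tests *determines* $f^j$ if $f^j$ is constant on the inputs that agree with $x$ on $S$.

A *strategy* $B$ is a decision tree. We write $S_B$ for the set of tests it performs on $x$, and for any cost vector $c$ we put
$$\mathrm{cost}_c(B)=E\sum_{i\in S_B}c_i .$$
Given $z$, the strategy is *valid* if $S_B$ always determines at least $z$ classifiers with a common value. As in [1], the agreeing classifiers must themselves be determined, and running time means the time to choose the next test.

**Lemma 1.** *Let $B$ be a strategy and let $\varphi_1,\dots,\varphi_n$ be functions of $x$. Let $E_i$ denote averaging over $x_i$ with the other bits fixed. Then*
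$$E\sum_{i\in S_B}\varphi_i=E\sum_{i\in S_B}E_i\varphi_i .$$

*Proof.* Two inputs that differ only in bit $i$ follow the same path in $B$ until $x_i$ is tested. So the event $i\in S_B$ does not depend on $x_i$, and by independence we may average the $i$th term over $x_i$ first. □

### Construction of goals

Given a formula $\sum_i a_ix_i\ge\theta$, define *gains* and a *target* by
$$w_i(v)=a_iv-\min\{a_i,0\},\qquad Q=\theta-\sum_i\min\{a_i,0\}.$$
The formula now reads $\sum_i w_i(x_i)\ge Q$. Each $w_i$ is non-negative and vanishes at $v=0$ or at $v=1$. Hence $S$ determines the formula to be true iff $\sum_{i\in S}w_i(x_i)\ge Q$.

Apply this to each classifier and to its negation $\sum_i(-a_i)x_i\ge1-\theta$. We obtain $2m$ *goals*, where goal $k$ has gains $w_{ki}(v)$ and target $Q_k$. Write $w_k(S)=\sum_{i\in S}w_{ki}(x_i)$, and say that $S$ *meets* goal $k$ if $w_k(S)\ge Q_k$. A classifier is determined iff one of its two goals is met, and the two are never both met.

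Capping gains does not affect whether a target is reached. That is, for $r>0$ and non-negative numbers $y_i$,
$$\sum_i y_i\ge r\iff\sum_i\min\{1,y_i/r\}\ge1. \tag{1}$$
Indeed, if some $y_i\ge r$ then both sides hold, and otherwise no term is capped.

## 3 Determining one of $m$ classifiers

Here $z=1$. We prove Theorem 1 of [1].

**Theorem 1.** *For $m$ linear threshold classifiers with integer coefficients and thresholds, over independent binary attributes with given distributions, there is a polynomial-time algorithm that determines at least one classifier at expected cost at most $2m+1$ times the optimum.*

*Proof.* The algorithm stops if some classifier is constant. Otherwise every $Q_k$ is positive, and it computes
$$u_i(v)=\min\Big\{1,\ \max_k\frac{w_{ki}(v)}{Q_k}\Big\},\qquad d_i=E\,u_i(x_i).$$
Some $d_i$ is positive, since the classifiers are not constant. Let $i^*$ minimize $c_i/d_i$ among the $i$ with $d_i>0$, and let $\lambda$ be the minimum. Then
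$$c=\lambda d+c',\qquad\text{where } c'\ge0 \text{ and } c'_{i^*}=0.$$
The algorithm tests $x_{i^*}$, substitutes the outcome into the classifiers, and recurses with costs $c'$.

Let $A$ be the resulting strategy and let $B$ be any valid strategy. We show by induction on $n$ that $\mathrm{cost}_c(A)\le(2m+1)\,\mathrm{cost}_c(B)$. This is trivial if some classifier is constant, which includes the case $n=0$. Otherwise, by linearity, it suffices to prove the inequality for $d$ and for $c'$ separately.

*The costs $d$.* The set $S_B$ meets some goal, so Lemma 1 and (1) give
$$\mathrm{cost}_d(B)=E\sum_{i\in S_B}u_i(x_i)\ge1 .$$
Let $S^-$ be $S_A$ without its last test. Then $S^-$ meets no goal. Bounding the last term by $1$, and the maximum over $k$ by the sum in the other terms, we get
$$\mathrm{cost}_d(A)=E\sum_{i\in S_A}u_i(x_i)\le 1+E\sum_{k=1}^{2m}\frac{w_k(S^-)}{Q_k}\le 2m+1 .$$

*The costs $c'$.* Condition on $x_{i^*}=v$, which leaves the distribution of the other bits unchanged. After its first test, $A$ is our algorithm on the restricted instance with costs $c'$. Substituting $v$ for $x_{i^*}$ in $B$ gives a valid strategy for the same instance. Neither strategy pays anything for $x_{i^*}$, because $c'_{i^*}=0$. Applying the induction hypothesis and averaging over $v$ gives $\mathrm{cost}_{c'}(A)\le(2m+1)\,\mathrm{cost}_{c'}(B)$. This completes the induction.

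Each test takes $O(mn)$ arithmetic operations to choose. The numbers have polynomial length, because the successive values of $\lambda$ solve a nonsingular triangular linear system whose coefficients are the $d_i$ of the successive calls. □

## 4 Determining $z$ classifiers that agree

Let $1\le z\le\lceil m/2\rceil$. Testing may now continue after a goal is met, and the cost reductions made on behalf of that goal should then no longer count. So we let each unmet goal make its own offers toward the costs of the tests, and we withdraw its offers once it is met.

**The algorithm.** The algorithm performs one test per round, and stops as soon as $z$ agreeing classifiers are determined. Let $S_t$ be the set of tests performed before round $t$, and let $r_k^t=Q_k-w_k(S_t)$. Goal $k$ is *open* in round $t$ if $r_k^t>0$, in which case it was open in all earlier rounds. For open $k$ and $i\notin S_t$, let
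$$u^t_{ki}(v)=\min\{1,\ w_{ki}(v)/r^t_k\}.$$
Round $t$ chooses a number $\lambda_t\ge0$. The total *offer* for outcome $v$ of test $i\notin S_t$ is then
$$\pi_i^t(v)=\sum_{k\text{ open in round }t}\ \ \sum_{s\le t}\lambda_s\,u^s_{ki}(v).$$
We take $\lambda_t$ as large as possible subject to
$$p_i\,\pi^t_i(1)+(1-p_i)\,\pi^t_i(0)\le c_i\qquad\text{for all } i\notin S_t, \tag{2}$$
and test an $x_i$ whose constraint prevents a further increase.

This is well defined. The choice $\lambda_t=0$ satisfies (2), because withdrawals only lower the offers. Also, some classifier is still undetermined, since otherwise $\lceil m/2\rceil\ge z$ determined classifiers would agree. Its goals are open and can gain from some untested attribute, so (2) bounds $\lambda_t$ above. The running time is polynomial, since the tight constraints again form a nonsingular triangular system for the $\lambda_t$.

**The analysis.** Let $A$ be the resulting strategy and let $B$ be any valid strategy. We may assume that $A$ performs at least one test. On input $x$, let $T$ be its last round and let $\Lambda=\lambda_1+\dots+\lambda_T$. Let $t(i)$ be the round in which $A$ tests $x_i$, or $T$ if it never does. Put
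$$\varphi_i=\pi_i^{t(i)}(x_i).$$

Changing $x_i$ alone changes neither $t(i)$ nor the function $\pi_i^{t(i)}$. So (2) gives $E_i\varphi_i\le c_i$, with equality when $i\in S_A$. By Lemma 1,
$$\mathrm{cost}_c(A)=E\sum_{i\in S_A}\varphi_i,\qquad \mathrm{cost}_c(B)\ge E\sum_{i\in S_B}\varphi_i. \tag{3}$$
We bound the two sums for each fixed $x$.

*The sum over $S_B$ is at least $\Lambda$.* The set $S_B$ suffices for stopping and $S_T$ does not. So $S_B$ meets some goal $k$ that is open in round $T$, and hence in every round. For each $s\le T$ we have $w_k(S_B\setminus S_s)\ge Q_k-w_k(S_s)=r^s_k$. Also, $s\le t(i)$ iff $i\notin S_s$. Keeping only the offers of goal $k$ and using (1),
$$\sum_{i\in S_B}\varphi_i\ \ge\ \sum_{s\le T}\lambda_s\sum_{i\in S_B\setminus S_s}u^s_{ki}(x_i)\ \ge\ \Lambda .$$

*The sum over $S_A$ is at most $3m\Lambda$.* Fix a round $s$. Goal $k$ contributes $u^s_{ki}(x_i)$ to the coefficient of $\lambda_s$ for each test $i$ that $A$ performs, in round $s$ or later, while $k$ is open. The tests among these that leave $k$ unmet have total gain less than $r^s_k$, so together they contribute less than $1$. There is at most one other such test, the one that meets $k$, and it contributes at most $1$. There are $2m$ goals, of which at most $m$ are ever met. So the coefficient of $\lambda_s$ is at most $2m+m$.

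Substituting into (3) gives $\mathrm{cost}_c(A)\le3m\,E\Lambda\le3m\,\mathrm{cost}_c(B)$. We have proved the following.

**Theorem 2.** *In the setting of Theorem 1, for $1\le z\le\lceil m/2\rceil$, there is a polynomial-time algorithm that determines at least $z$ classifiers with a common value at expected cost at most $3m$ times the optimum.*

Since $m-z+1>m/2$, this implies the bound of Theorem 2 in [1] whenever $D_{max}\ge2$.

In the remaining case $D_{max}\le1$, every classifier is a constant or a literal, and we test the attributes occurring in the literals in increasing order of cost. Each test determines a new classifier, so at most $2z-1$ tests are made. Any valid strategy must test one of these attributes that we had not tested before our last round, and that attribute costs at least as much as each of ours. The factor is therefore at most $2z-1\le1+2\log_2\binom{m}{z-1}$, where the inequality uses $m\ge2(z-1)$. So the bound of [1] follows in this case too.

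The proof of Theorem 2 used only three properties of the stopping rule. It is a monotone function of the set of goals met, it holds once all classifiers are determined, and it can be checked in polynomial time. The factor $3m$ therefore also applies to a weighted majority vote, where testing must continue until the determined classifiers force the outcome.

Both theorems extend to attributes with finitely many listed integer values, each of positive probability. One replaces $\min\{a_i,0\}$ by $\min_v a_iv$ in the construction of the goals, and averages over all values in (2). We do not settle whether a factor sublinear in $m$ can be achieved in polynomial time for either problem.

## References

[1] Sarah R. Allen and Lisa Hellerstein. Approximation algorithms for reducing classification cost in ensembles of classifiers.

[2] Amol Deshpande, Lisa Hellerstein, and Devorah Kletenik. Approximation algorithms for stochastic submodular set cover with applications to Boolean function evaluation and min-knapsack. *ACM Trans. Algorithms*, 12(3):42, 2016. Earlier version: arXiv:1303.0726.

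[3] Daniel Golovin and Andreas Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *J. Artif. Intell. Res.*, 42:427–486, 2011.

[4] Lisa Hellerstein, Devorah Kletenik, and Srinivasan Parthasarathy. A tight bound for stochastic submodular cover. *J. Artif. Intell. Res.*, 71, 2021.

[5] Rohan Ghuge, Anupam Gupta, and Viswanath Nagarajan. Non-adaptive stochastic score classification and explainable halfspace evaluation. arXiv:2111.05687, 2021.

[6] Reuven Bar-Yehuda, Keren Bendel, Ari Freund, and Dror Rawitz. Local ratio: A unified framework for approximation algorithms. *ACM Computing Surveys*, 36(4), 2004.

[7] Robert D. Carr, Lisa K. Fleischer, Vitus J. Leung, and Cynthia A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. *SODA*, 2000.

[8] Tim Carnes and David Shmoys. Primal-dual schema for capacitated covering problems. *IPCO*, 2008.

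[9] Srinivasan Parthasarathy. Adaptive greedy algorithms for stochastic set cover problems. arXiv:1803.07639, 2018.

[10] Kamal Jain, Mohammad Mahdian, Evangelos Markakis, Amin Saberi, and Vijay V. Vazirani. Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. *J. ACM*, 50(6), 2003.
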